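# Truthful Linear Bandits with Multi-Parameter Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that learns over exponentially many allocations needs a model that ties them together. We ask whether it can use such a model and remain exactly truthful for agents with multi-dimensional private values. When expected values are linear in $d$ known features, we give a mechanism that is truthful in expectation and has welfare regret $O(d^{3/2}\sqrt T\log^{3/2}T)$, for any number of actions and agents. We then show that no such guarantee survives misspecification. In a $k$-slot advertising problem, suppose truthfulness must hold in an arbitrarily small neighborhood of one known linear environment. Then the best possible per-round gain over a random allocation is $\Theta(\sqrt{\log T/k})$ for $k^3\le T\le 2^k$. Regret therefore stays linear for exponentially many rounds, although the problem needs no learning at all when incentives are ignored.

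## 1. Introduction

An advertising platform fills a page without knowing two things: how users will respond, and what a response is worth to each advertiser. It learns the first by experimenting and elicits the second through bids. The tasks interfere, because bids steer the experiments.

**Example 1 (Multi-slot advertising).** A page has $k$ slots, and each advertiser owns several ads, with a private value per click for each. There are exponentially many possible pages. A standard model lets a click probability depend only on the ad and its slot. The expected value of a page is then linear in the indicators of its ad–slot pairs.

Two aspects of this example matter. *(i) Multi-parameter values.* For an agent with one private number, truthfulness requires a monotone allocation. With several numbers, the expected allocation must be a subgradient of a convex function of the bid (Rochet 1987). This imposes exact identities on a quantity that the platform cannot observe. *(ii) Structured actions.* The platform cannot try every page, so it must extrapolate. This leads to our question:

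> *Can an exactly truthful mechanism exploit structure among its actions when agents have multi-dimensional values?*

### 1.1 Main Results

The answer depends on whether the structure is exact.

- *Exact linear model* (Theorem 1). Truthfulness is compatible with regret $\widetilde O(d^{3/2}\sqrt T)$. Up to logarithms, this is within a factor $\sqrt d$ of the lower bound without incentives (Dani et al. 2008).
- *Any misspecification* (Theorem 2). Suppose that the page may change click probabilities by at most $\gamma$. For every $\gamma>0$, a truthful mechanism has regret $\Omega(T)$ until $T=e^{\Omega(k)}$. Up to constants, its gain over a random page is no larger than what it gets by fixing $T^{1/6}$ pages in advance and treating them as unrelated.

| Environments in which the mechanism is truthful | Regret in the $k$-slot problem of Section 5 |
|---|---|
| All linear environments | $\widetilde O(k^{3/2}\sqrt T)$ |
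| All environments within $\gamma>0$ of one linear environment | At least $T/8-8T\sqrt{\log(kT)/k}$ |

By comparison, misspecification costs a non-strategic learner only an additive $\widetilde O(\gamma\sqrt d\,T)$ (Lattimore et al. 2020).

### 1.2 Related Work

With one slot and one value per agent, deterministic mechanisms that are truthful for every click sequence incur regret of order $T^{2/3}$ (Babaioff et al. 2014, Devanur and Kakade 2009). Randomization restores $\widetilde O(\sqrt T)$ welfare regret (Babaioff et al. 2015). For several slots with position-dependent click rates, Gatti et al. (2015) obtain $\widetilde O(T^{2/3})$ and leave open whether truthfulness in expectation allows better. Theorem 1 answers this for welfare regret with one-time bids, even for multi-parameter agents. Other related models include contextual procurement (Chen et al. 2026) and agents who must learn their own values (Kandasamy et al. 2023).

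The closest work is Babaioff et al. (2013), which introduced multi-parameter bandit mechanisms. It shows that truthfulness for every click sequence is essentially impossible, and it reduces truthfulness in expectation to cyclic monotonicity. Its single-slot mechanism is only guaranteed to improve on a random allocation. We use its payment rule.

Our upper bound draws on several known ideas. The potential combines the entropic barrier (Bubeck and Eldan 2015) with the log-determinant barrier (Foster et al. 2020). Removing bias by evaluating Taylor terms on independent samples is classical (see Nemirovski 2000). Our noise simulation is a Bernoulli factory (Keane and O'Brien 1994), a tool that Dughmi et al. (2017) brought to mechanism design. We spend leftover rounds by resampling the exploration path, as in Jiang et al. (2026). Mixing in a strictly truthful rule to absorb small errors appears in Nissim et al. (2012).

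Our lower bound views expected allocations as polynomials in click rates, following Babaioff et al. (2014). Its hiding argument is related to those of Dughmi and Vondrák (2011) and Chawla et al. (2012).

## 2. Preliminaries

There are $n$ agents, a finite action set $\mathcal A$, and $T\ge2$ rounds. An *environment* $\nu$ assigns an unknown outcome distribution $\nu_a$ to each action. Agent $i$ has a private valuation $v_i(a,o)\ge0$ from a type space that is closed under scaling by $[0,1]$. Every profile satisfies $\sum_i v_i\le1$.

Agents submit bids $b_i$ once, before the first round. In round $t$, the mechanism chooses $a_t$ and observes an independent outcome $o_t\sim\nu_{a_t}$. It charges payments at the end. All its rules are measurable.

A mechanism is *truthful in $\nu$* if bidding $v_i$ maximizes agent $i$'s expected value minus payment, whatever the other bids. The expectation covers both the outcomes and the mechanism's coins. Under truthful bids, the regret is
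$$\mathbf{REG}=T\max_a\mathbb E_{o\sim\nu_a}\sum_i v_i(a,o)-\mathbb E\sum_{t,i}v_i(a_t,o_t).$$

Each action has a known feature vector $\phi_a\in\mathbb R^d$. We call $\nu$ *linear* if every type $v$ has a vector $\theta_\nu(v)$ such that $\mathbb E_{\nu_a}v(a,o)=\langle\theta_\nu(v),\phi_a\rangle$ for all $a$. At the cost of at most one dimension, we assume that the features span $\mathbb R^d$ and have first coordinate $1$. The case $d=1$ is then trivial, so let $d\ge2$.

**More Notations.** Let $P=\operatorname{conv}\{\phi_a\}$. To *play* $p\in P$ is to draw an action with mean feature $p$. Write $\|v\|_\infty=\max_a|\langle v,\phi_a\rangle|$, and let $|\cdot|$ be the dual norm, so that $|p|\le1$ on $P$. Define
$$\operatorname{gap}_\theta(p)=\max_a\langle\theta,\phi_a-p\rangle,\qquad \Theta=\{\theta:\langle\theta,\phi_a\rangle\in[0,1]\text{ for all }a\}.$$

### 2.1 Additional Discussions

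**Two feedback models.** In the *Bernoulli model*, $\theta\in\Theta$ and action $a$ returns a bit with mean $\langle\theta,\phi_a\rangle$. In the *additive model*, $\theta\in\mathbb R^d$ and action $a$ returns $\langle\theta,\phi_a\rangle$ plus independent noise with density
$$\rho(y)=\frac{\operatorname{sech}(y/5)}{5\pi}.$$
This density is symmetric and log-concave, and its variance $\sigma^2$ is an absolute constant.

**Reducing to a learning problem.** The *allocation* $g(\theta)$ of an algorithm is the expected time average of $\phi_{a_t}$. We call the algorithm *cyclically monotone* if $g$ is the gradient of a convex function. The next lemma specializes Theorem 3.1 of Babaioff et al. (2013).

**Lemma 1.** *Suppose a $T$-round algorithm for the Bernoulli model is cyclically monotone and has $\operatorname{gap}_\theta(g(\theta))\le\Delta$ on $\Theta$. Then some mechanism is truthful and has $\mathbf{REG}\le T\Delta+1$ in every linear environment. A truthful agent's realized utility is never negative, and expected payments are nonnegative.*

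## 3. Our Algorithm and Results

### 3.1 Our Algorithm

We fix a convex potential in advance and make the allocation equal to its gradient. Exploration also counts toward the allocation. We therefore need a potential whose gradient is always the mean of a good experimental design.

**The potential.** For a distribution $q$ on actions, let $M_q=\sum_aq_a\phi_a\phi_a^\top$. Define
$$D(p)=\max\Big\{\det M_q:\sum_aq_a\phi_a=p\Big\},\qquad \Lambda(u)=\log\int_Pe^{\langle u,p\rangle}D(p)\,dp,$$
where $dp$ is $(d-1)$-dimensional volume. Let $\pi_u$ have density proportional to the integrand. It is log-concave because $\log\det$ is concave. The function $\Lambda$ is convex, and $m(u):=\nabla\Lambda(u)$ is the mean of $\pi_u$. Let $A_r^u$ denote the $r$-th derivative of $m$ at $u$, divided by $r!$.

**Lemma 2.** *For each $u$, there is a distribution $q(u)$ on at most $d^2$ actions, with mean feature $m(u)$, such that*
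$$p^\top M_{q(u)}^{-1}p\le2d+\langle u,m(u)-p\rangle\qquad\text{for all }p\in P.\tag{1}$$
*In particular, $\operatorname{gap}_u(m(u))\le2d$. Writing $q_0=q(0)$ and $m_0=m(0)$, we also have*
$$\|v\|_\infty^2\le2d\,v^\top M_{q_0}v,\qquad m_0+w\in P\ \text{ whenever } w_1=0,\ |w|\le\tfrac1{2d}.\tag{2}$$

A *pass of size $N$* over $q(u)$ plays each action $a$ exactly $\lceil Nq_a(u)\rceil$ times, then pads with a fixed action to $N+d^2$ rounds.

**The schedule.** Set $L=\lfloor T/10\rfloor$ and $R=\lceil\log_2L\rceil$. Let $\eta_0=0$ and $\eta_\ell=2^\ell$ for $\ell\ge1$. For a large absolute constant $C_2$, let
$$N_\ell=\lceil C_2dR^2\rceil\,4^{\ell+1},\qquad L_\ell=(R+1)(2N_\ell+d^2).$$
Let $J$ be the largest integer with $\sum_{\ell<J}L_\ell\le L$, and reduce $L_J$ to $L-\sum_{\ell<J}L_\ell$.

**Algorithm 1: Debiased Barrier Tracking (DBT), for $L$ rounds of the additive model.**

Start with $\hat u_0=0$ and $\hat p_0=m_0$. For each epoch $\ell=0,\dots,J-1$:

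1. *Explore.* Make $R+1$ passes of size $N_\ell$ over $q(\hat u_\ell)$. Compute a separate least-squares estimate from each pass, giving $\hat\theta^0,\dots,\hat\theta^R$.
2. *Compensate.* Play $2\hat p_\ell-m(\hat u_\ell)$ for $(R+1)N_\ell$ rounds.
3. *Debias.* Set $\hat u_{\ell+1}=\eta_{\ell+1}\hat\theta^0$, $h_r=\eta_{\ell+1}(\hat\theta^r-\hat\theta^0)$, and
$$w=\sum_{r=1}^RA_r^{\hat u_{\ell+1}}[h_1,\dots,h_r].$$
If $m(\hat u_{\ell+1})+2w\in P$, set $\hat p_{\ell+1}=m(\hat u_{\ell+1})+w$. Otherwise, set $\hat p_{\ell+1}=m(\hat u_{\ell+1})$.

Finally, play $\hat p_J$ for the last $L_J$ rounds.

The test in line 3 keeps every point played inside $P$. DBT is only approximately cyclically monotone. Section 4 makes it exactly so and transfers it to the Bernoulli model.

### 3.2 The Regret Upper Bound

**Theorem 1 (Regret upper bound).** *There is a mechanism that, in every linear environment, is truthful and satisfies*
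$$\mathbf{REG}\le C\,d^{3/2}\sqrt T\log^{3/2}T,$$
*where $C$ is an absolute constant. A truthful agent's realized utility is never negative, and expected payments are nonnegative.*

With linearly independent features, every environment is linear, so the theorem also covers unstructured actions. The result is information-theoretic: the mechanism evaluates high-dimensional integrals exactly. As in Babaioff et al. (2013), it occasionally pays large rebates.

## 4. The Regret Upper Bound Analysis

We assume that $T\ge C_3d^3\log^3T$ for a large absolute constant $C_3$. Otherwise, playing one fixed action and charging nothing proves Theorem 1. For large $C_3$, the assumption gives $T\ge200$, $L\ge20d^3R^3$, and $1\le J\le R$.

The analysis has three steps. Appendix A proves all lemmas.

**Step 1: Tracking a gradient.** The map
$$\bar g(\theta)=\sum_{\ell=0}^J\frac{L_\ell}{L}\,m(\eta_\ell\theta)$$
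is the gradient of a convex function. DBT follows it uniformly, even for unbounded $\theta$.

**Lemma 3.** *The allocation $g_1$ of DBT satisfies $|g_1(\theta)-\bar g(\theta)|\le5d^2R^2/L$ for every $\theta\in\mathbb R^d$.*

**Step 2: Cancelling the error.** We perturb $\theta$ by a vector distributed as the estimation error of a fixed experiment. With small probability, we run that experiment instead. It reveals the perturbed parameter exactly, so the tracking error can be computed and cancelled.

**Lemma 4.** *Let $\alpha=20d^3R^2/L$. Some $L$-round algorithm for the additive model has allocation*
$$g_2(\theta)=(1-\alpha)\,\mathbb E\,\bar g(\theta+\zeta)+\alpha p_0.$$
*Here $p_0\in P$ and the law of $\zeta$ do not depend on $\theta$, and $\mathbb E\|\zeta\|_\infty=O(d/\sqrt L)$. In particular, the algorithm is cyclically monotone.*

**Step 3: Meeting the deadline with binary feedback.** Simulating one additive observation takes an unbounded number of bits, and cutting the simulation off would destroy exactness. We instead truncate the Taylor series of the allocation, which preserves the property of being a gradient.

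**Lemma 5.** *Given a cyclically monotone $L$-round algorithm for the additive model with allocation $g_2$, there is a cyclically monotone $T$-round algorithm for the Bernoulli model whose allocation satisfies $|g_3-g_2|\le5/T$ on $\Theta$.*

*Proof of Theorem 1.* Fix $\theta\in\Theta$. Since $\operatorname{gap}_\theta\le\operatorname{gap}_{\theta+\zeta}+2\|\zeta\|_\infty$, Lemmas 2 and 4 give
$$L\operatorname{gap}_\theta(g_2(\theta))\le\alpha L+L_0+\sum_{\ell=1}^J\frac{2dL_\ell}{2^\ell}+O(d\sqrt L).$$
We have $L_\ell=O(dR^34^\ell+d^2R)$ for all $\ell\le J$, and $dR^34^J\le L_{J-1}\le L$. The right side is therefore
$$O\big(d^3R^3+d^2R^32^J+d\sqrt L\big)=O\big(d^{3/2}R^{3/2}\sqrt L\big).$$
Lemma 5 increases the gap by at most $5/T$, and Lemma 1 completes the proof. ∎

## 5. The Regret Lower Bound

Consider one advertiser and $k\ge2$ slots. Slot $j$ can show ad $(j,+)$, show ad $(j,-)$, or stay empty, so a page is a vector $a\in\{-1,0,1\}^k$. Each value per click lies in $[0,1/k]$.

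On page $a$, each displayed ad is clicked independently with probability $\mu(a)$. The *baseline* environment $\mu\equiv1/2$ is linear with $d=2k+1$. For $0<\gamma\le1/2$, let
$$\mathcal E_\gamma=\{\mu:|\mu(a)-1/2|\le\gamma\text{ for all }a\}.$$

For $x\in[-1,1]^k$, *type $x$* values a click on $(j,\pm)$ at $(1\pm x_j)/(2k)$. Let $W$ be the expected baseline welfare of a mechanism when the type is uniform on $\{\pm1/2\}^k$. The optimum is $3T/8$, and a uniformly random full page earns $T/4$.

**Theorem 2 (Lower bound under misspecification).**

*(a) For every $\gamma>0$, a mechanism that is truthful throughout $\mathcal E_\gamma$ has*
$$W\le\frac T4+8T\sqrt{\frac{\log(kT)}k}.$$
*In particular, its baseline regret is at least $T/16$ for some type whenever $\log(kT)\le2^{-14}k$.*

*(b) For large $k$ and $k^3\le T\le2^k$, some mechanism is truthful in every environment and has $W\ge T/4+\Omega(T\sqrt{\log T/k})$.*

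Exact truthfulness is essential in part (a). Showing the higher-bid ad in every slot, free of charge, has regret at most $2\gamma T$ on $\mathcal E_\gamma$. Under that rule, lying gains at most $2\gamma T$.

The proof, given in Appendix B, rests on the following observation. Truthfulness forces the allocation to integrate to zero around every triangle of bids. This is a polynomial identity in $\mu$, so it extends from $\mathcal E_\gamma$ to all environments. We apply it to an environment that looks different from two nearby bids. From one bid, the pages that match the bid well appear to receive no clicks. From the other, the same holds with a doubled threshold. Comparing successive thresholds shows that well-matched pages contribute almost nothing, even at the baseline.

## 6. Conclusion

Exact linear structure lets a truthful mechanism learn over arbitrarily many actions with regret $\widetilde O(d^{3/2}\sqrt T)$. Once truthfulness must tolerate any misspecification, the time needed can become exponential in $d$. We have not determined whether the optimal rate under exact linearity is $d\sqrt T$. An efficient implementation with bounded payments also remains open.

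## References

- Babaioff, Kleinberg, Slivkins (2013). Multi-parameter mechanisms with implicit payment computation. *EC*; arXiv:1302.4138.
- Babaioff, Kleinberg, Slivkins (2015). Truthful mechanisms with implicit payment computation. *JACM*.
- Babaioff, Sharma, Slivkins (2014). Characterizing truthful multi-armed bandit mechanisms. *SIAM J. Comput.*
- Borell (1974). Convex measures on locally convex spaces. *Ark. Mat.*
- Bubeck, Eldan (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*.
- Chawla, Immorlica, Lucier (2012). On the limits of black-box reductions in mechanism design. *STOC*.
- Chen, Feng, Zhao (2026). Contextual procurement auctions with bandit learning. arXiv:2607.05813.
- Dani, Hayes, Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- Devanur, Kakade (2009). The price of truthfulness for pay-per-click auctions. *EC*.
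- Dughmi, Hartline, Kleinberg, Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- Dughmi, Vondrák (2011). Limitations of randomized mechanisms for combinatorial auctions. *FOCS*.
- Foster, Gentile, Mohri, Zimmert (2020). Adapting to misspecification in contextual bandits. *NeurIPS*.
- Gatti, Lazaric, Rocco, Trovò (2015). Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence*.
- Jiang, Tang, Zhang (2026). Experimentation and commitment under reward shifts. arXiv preprint.
- Kandasamy, Gonzalez, Jordan, Stoica (2023). VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*.
- Keane, O'Brien (1994). A Bernoulli factory. *ACM TOMACS*.
- Lattimore, Szepesvári, Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
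- Nemirovski (2000). *Topics in Non-Parametric Statistics*. Saint-Flour lectures.
- Nissim, Smorodinsky, Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *ITCS*.
- Rochet (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econ.*

## Appendix A. Missing Proofs in Sections 2–4

### Proof of Lemma 1

Let $\delta=1/(nT)$. Independently for each agent, let $\chi_i=1$ with probability $1-\delta$. Otherwise, draw $\chi_i$ from the density $(1-\delta)s^{-\delta}$ on $(0,1)$. In round $t$, feed the algorithm a bit with mean $\sum_i\chi_ib_i(a_t,o_t)$. It then faces the Bernoulli model with $\theta=\sum_i\chi_i\theta_\nu(b_i)$. With $B_i=\sum_tb_i(a_t,o_t)$, charge agent $i$ the amount $B_i(1-\mathbf 1\{\chi_i<1\}/\delta)$.

Write $Tg=\nabla\Phi$ with $\Phi$ convex. Condition on the other agents' contribution $\theta_{-i}$ to $\theta$, and define the convex function
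$$H(z)=\mathbb E\big[\big(\Phi(\theta_{-i}+\chi_iz)-\Phi(\theta_{-i})\big)/\chi_i\big].$$
At $z=\theta_\nu(b_i)$, its gradient is $\mathbb E\sum_t\phi_{a_t}$. For an independent uniform $U\in(0,1)$, the product $\chi_iU$ has density
$$(1-\delta)+\delta\int_s^1(1-\delta)t^{-\delta-1}\,dt=(1-\delta)s^{-\delta}.$$
Hence
$$H(z)=\mathbb E\langle z,\nabla\Phi(\theta_{-i}+\chi_iUz)\rangle=\mathbb E[B_i\mathbf 1\{\chi_i<1\}]/\delta.$$
An agent with $z^*=\theta_\nu(v_i)$ thus has expected utility $H(z)+\langle z^*-z,\nabla H(z)\rangle\le H(z^*)$, with equality for a truthful bid.

The payment never exceeds $B_i$. Its mean is $\langle z,\nabla H(z)\rangle-H(z)\ge0$, since $H(0)=0$. Some bid is rescaled with probability at most $1/T$, which adds at most $1$ to the regret. ∎

### Proof of Lemma 2

For $p$ in the relative interior of $P$, let $M^p\succ0$ be the unique matrix attaining $D(p)$. For an action $a$ and $t\in(0,1)$,
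$$D((1-t)p+t\phi_a)\ge\det\big((1-t)M^p+t\phi_a\phi_a^\top\big)\ge(1-t)^dD(p)\big(1+t\,\phi_a^\top(M^p)^{-1}\phi_a\big).$$
The map $p\mapsto(1-t)p+t\phi_a$ sends $P$ into itself and has Jacobian $(1-t)^{d-1}$. Integrating over its image gives
$$1\ge(1-t)^{2d}\,\mathbb E_{\pi_u}\Big[e^{t\langle u,\phi_a-p\rangle}\big(1+t\,\phi_a^\top(M^p)^{-1}\phi_a\big)\Big].$$
Rearrange, divide by $t$, and let $t\downarrow0$. By Fatou's lemma,
$$\mathbb E_{\pi_u}\,\phi_a^\top(M^p)^{-1}\phi_a\le2d+\langle u,m(u)-\phi_a\rangle.$$

By Carathéodory's theorem, $\mathbb E_{\pi_u}M^p=M_{q(u)}$ for some $q(u)$ supported on at most $d(d+1)/2\le d^2$ actions. The first column of this identity shows that $q(u)$ has mean feature $m(u)$. Convexity of $M\mapsto\phi_a^\top M^{-1}\phi_a$ gives (1) at each $\phi_a$, and convexity in $p$ extends it to $P$. The gap bound follows because the left side of (1) is nonnegative.

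At $u=0$, (1) and Cauchy–Schwarz give the first part of (2). They also give $\|M_{q_0}^{-1}\phi_a\|_\infty\le2d$. So for $w$ as in (2), the weights $q_{0,a}(1+\phi_a^\top M_{q_0}^{-1}w)$ are nonnegative. They sum to one and have mean feature $m_0+w$. ∎

### Proof of Lemma 3

We use Borell's (1974) lemma: there is an absolute constant $C$ such that, for every log-concave random vector $Y$, seminorm $\|\cdot\|$, and $t\ge0$,
$$\mathbb P(\|Y\|>t\,\mathbb E\|Y\|)\le2e^{-t/C}.$$

Let $\|h\|_u$ be the standard deviation of $\langle h,p\rangle$ under $\pi_u$. For $w$ with $w_1=0$, let $\|w\|_u^*=\sup_{\|h\|_u\le1}\langle h,w\rangle$. Since $\|h\|_u\le\|h\|_\infty$, we have $|w|\le\|w\|_u^*$.

**Lemma 6.** *There is an absolute constant $C_1\ge1$ such that, for every $u$:*

*(i) If $\|w\|_u^*\le1/C_1$, then $m(u)+w\in P$.*

*(ii) $\|A_r^u[h_1,\dots,h_r]\|_u^*\le\prod_{j\le r}(C_1\|h_j\|_u)$ for all $r\ge1$.*

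*(iii) If $\|h\|_u\le1/C_1$, then the Taylor series of $m$ at $u$ converges to $m(u+h)$. Moreover, $\|\cdot\|_{u+h}\le C_1\|\cdot\|_u$ and $\Lambda(u+h)\le\Lambda(u)+\langle h,m(u)\rangle+1$.*

*Proof.* Let $Y=p-m(u)$ with $p\sim\pi_u$. Borell's lemma gives $\mathbb E\langle v,Y\rangle^4=O(\|v\|_u^4)$. By Hölder's inequality, $\mathbb E\langle v,Y\rangle_+=\frac12\mathbb E|\langle v,Y\rangle|=\Omega(\|v\|_u)$. This bounds the support function of $P-m(u)$ from below and proves (i).

Borell's lemma also gives an absolute $r_0>0$ such that $\mathbb Ee^{2|\langle h,Y\rangle|}\le3/2$ whenever $\|h\|_u\le r_0$. This proves the bound on $\Lambda$. Since $\mathbb Ee^{\langle h,Y\rangle}\ge1$, Cauchy–Schwarz also yields
$$\|v\|_{u+h}^2\le\mathbb E[\langle v,Y\rangle^2e^{\langle h,Y\rangle}]=O(\|v\|_u^2).$$

Now let $z$ be complex, with real and imaginary parts of seminorm at most $r_0$. Then $|\mathbb Ee^{\langle z,Y\rangle}-1|\le1/2$. Hence
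$$\langle v,m(u+z)-m(u)\rangle=\frac{\mathbb E[\langle v,Y\rangle e^{\langle z,Y\rangle}]}{\mathbb Ee^{\langle z,Y\rangle}}$$
is holomorphic on this region and bounded by $3\|v\|_u$. This gives the convergence in (iii).

For $\|h_j\|_u\le1$, apply Cauchy's estimate to $z=\sum_jt_jh_j$ on the polydisc $|t_j|\le r_0/r$. It bounds the norm in (ii) by $3(r/r_0)^r/r!\le(3e/r_0)^r$. ∎

Let $u_\ell=\eta_\ell\theta$ and $\varepsilon=1/(8C_1^3)$. Let $\mathcal G_\ell$ be the event that $\|\hat u_j-u_j\|_{u_j}\le\varepsilon$ for all $j\le\ell$. The event $\mathcal G_0$ always holds. Condition on a history before epoch $\ell$ in which $\mathcal G_\ell$ holds.

*The design covers the next epoch.* We claim that
$$\mathbb E_{p\sim\pi_{u_{\ell+1}}}\,p^\top M_{q(\hat u_\ell)}^{-1}p\le7d.\tag{3}$$
For $\ell=0$, this follows directly from (1). For $\ell\ge1$, write $u=u_\ell$ and $h=\hat u_\ell-u$. By (1), the left side is at most
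$$2d+\langle u,m(u+h)-m(2u)\rangle+\langle h,m(u+h)-m(u)\rangle+\langle h,m(u)-m(2u)\rangle.$$
The first inner product is at most $d$, by the gap bound at $2u$. The second is at most $1$, by Lemma 6. For the third, Lemma 6(iii) and two applications of convexity give
$$1-\langle h,m(u)\rangle\ge\Lambda(u-h)-\Lambda(u)\ge\langle-u-h,m(2u)\rangle+\langle u,m(u)\rangle.$$
So the third is at most $1+\langle u,m(2u)-m(u)\rangle\le1+2d$. This proves (3).

*The estimates are accurate.* The errors $\xi_r=\eta_{\ell+1}(\hat\theta^r-\theta)$ are independent, centered, and log-concave. Each pass has Gram matrix at least $N_\ell M_{q(\hat u_\ell)}$. By (3),
$$\mathbb E\|\xi_r\|_{u_{\ell+1}}^2\le\frac{7d\sigma^2\eta_{\ell+1}^2}{N_\ell}\le\frac{7\sigma^2}{C_2R^2}.$$
For large $C_2$, this is at most $\varepsilon^2$, and Borell's lemma gives $\mathbb P(\|\xi_r\|_{u_{\ell+1}}>\varepsilon)\le L^{-3}$. Taking $r=0$ shows by induction that $\mathbb P(\mathcal G_\ell^c)\le\ell L^{-3}$.

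*The bias is small.* Condition also on a value of $\xi_0$ for which $\mathcal G_{\ell+1}$ holds, and write $\hat u=\hat u_{\ell+1}$. The vectors $h_r=\xi_r-\xi_0$ are independent with mean $u_{\ell+1}-\hat u$.

By Lemma 6(iii), the variables $C_1\|h_r\|_{\hat u}$ are at most $1/(4C_1)$ in root mean square. They also all obey this bound with probability at least $1-RL^{-3}$. Lemma 6 now gives three facts:

- By multilinearity and independence, $m(\hat u)+\mathbb Ew$ is the degree-$R$ Taylor approximation of $m(u_{\ell+1})$. Its error is at most $\sum_{r>R}2^{-r}\le1/L$.
- With probability at least $1-RL^{-3}$, we have $\|w\|_{\hat u}^*\le1/(2C_1)$, so the test in line 3 passes.
- By Minkowski's inequality and independence, $\mathbb E|w|^2\le1$. Discarding $w$ when the test fails therefore changes its mean by at most $\sqrt{RL^{-3}}\le1/L$.

Removing the conditioning yields $|\mathbb E\hat p_\ell-m(u_\ell)|\le4/L$ for every $\ell\le J$.

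Given the past, the expected feature sum in epoch $\ell<J$ is $2(R+1)N_\ell\hat p_\ell$, plus rounding and padding of total weight $(R+1)d^2$. It is thus within $2(R+1)d^2$ of $L_\ell\hat p_\ell$. Since $J\le R$,
$$|g_1(\theta)-\bar g(\theta)|\le\frac{2R(R+1)d^2+4}{L}\le\frac{5d^2R^2}L.\qquad∎$$

### Proof of Lemma 4

Fix a pass over $q_0$ of size $N=\lfloor L/2\rfloor-d^2\ge L/4$, with Gram matrix $V$. The law of its least-squares error $\zeta$ does not depend on $\theta$. We have $\mathbb E\,\zeta^\top V\zeta=\sigma^2d$ and $V\succeq NM_{q_0}$. So (2) gives $\mathbb E\|\zeta\|_\infty^2\le2d^2\sigma^2/N$.

The algorithm has two branches.

- With probability $1-\alpha$, draw $\zeta$ from this law and run DBT, adding $\langle\zeta,\phi_{a_t}\rangle$ to each observation. This branch has allocation $\mathbb Eg_1(\theta+\zeta)$.
- With probability $\alpha$, perform the fixed pass. Its estimate $\hat\theta$ is distributed as $\theta+\zeta$. For the remaining $\lceil L/2\rceil$ rounds, play
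$$m_0+\frac{(1-\alpha)L}{\alpha\lceil L/2\rceil}\big(\bar g(\hat\theta)-g_1(\hat\theta)\big).$$

Both $\bar g$ and $g_1$ are known functions. By Lemma 3, the correction has norm at most $(2/\alpha)\cdot5d^2R^2/L=1/(2d)$. Its first coordinate is zero, so the point lies in $P$ by (2). Averaging the two branches cancels the $g_1$ terms and gives the stated formula. ∎

### Proof of Lemma 5

*Simulating one observation.* We have
$$\frac{\rho(y-z)}{\rho(y)}=\frac1{\cosh(z/5)-\tanh(y/5)\sinh(z/5)}.$$
For complex $|z|\le2$, the denominator is within $e^{2/5}-1<1/2$ of $1$, so the ratio is within $1$ of $1$. By Cauchy's estimate, for $x\in[0,1]$,
$$\rho(y-x)=\rho(y)\Big(1+\sum_{r\ge1}2^{-r}\psi_r(y)x^r\Big),\qquad|\psi_r|\le1.$$
Integrating over $y$ shows that $\int\rho\,\psi_r=0$ for every $r$.

To simulate action $a$, draw $G\ge1$ with $\mathbb P(G=r)=2^{-r}$, and play $a$ for $G$ rounds. If all bits equal one, output $y$ from the density $\rho(1+\psi_G)$. Otherwise, output $y$ from $\rho$. The output has density exactly $\rho(y-\langle\theta,\phi_a\rangle)$.

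*Expanding the allocation.* Simulate the given algorithm with independent lengths $G_1,\dots,G_L$, ignoring the deadline for now. Let
$$S=\sum_tG_t,\qquad\bar\phi=\frac1S\sum_tG_t\phi_{a_t}.$$
Let $\mathbb Q$ be the law of the lengths reweighted by $S/(2L)$. Under the original law, $a_t$ is independent of $G_t$ and $\mathbb EG_t=2$. Hence $\mathbb E_{\mathbb Q}\bar\phi=g_2(\theta)$.

A *dry run* feeds the algorithm independent samples $y_t\sim\rho$ and plays nothing. Let $\mathbb E_0$ denote expectation over a dry run and independent lengths from $\mathbb Q$. For $I\subseteq[L]$, put
$$S_I=\sum_{t\in I}G_t,\qquad H_I(\theta)=\prod_{t\in I}\psi_{G_t}(y_t)\langle\theta,\phi_{a_t}\rangle^{G_t}.$$
The likelihood ratio of the simulation to the dry run is $\sum_IH_I$. Thus $g_2=\sum_I\mathbb E_0[\bar\phi H_I]$. For nonempty $I$, integrating the last observation indexed by $I$ shows that $H_I$ has mean zero given the lengths.

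Each $H_I$ is homogeneous of degree $S_I$ in $\theta$. So the part of $g_2$ of degree less than $T$ is
$$g^\circ=m_0+\sum_I\mathbb E_0\big[(\bar\phi-m_0)H_I\,\mathbf 1\{S_I<T\}\big].\tag{4}$$

Let $\epsilon=2^L\mathbb E_{\mathbb Q}[S\,\mathbf 1\{S\ge T\}]$. Under the original law, $\mathbb E(3/2)^S=3^L$. Hence
$$\epsilon\le T^2\,6^L(2/3)^T\le T^2e^{-T/5}\le\frac1{4dT^2},$$
where the last step uses $T\ge200$ and $d\le T$.

On $\Theta$, the derivative of $H_I$ in direction $v$ is at most $S\|v\|_\infty$ in absolute value. This justifies termwise differentiation and gives
$$\big|v^\top(\nabla g_2-\nabla g^\circ)v\big|\le\epsilon\|v\|_\infty^2.\tag{5}$$

For interior $\theta$, the matrix $\nabla g_2(s\theta)$ is symmetric for all $s\in(0,1]$. Comparing powers of $s$ shows that every homogeneous part of $g_2$ has a symmetric Jacobian, and hence so does $g^\circ$. The first coordinate of $g^\circ$ is constant, so $\nabla g^\circ$ annihilates the first basis vector $\mathbf e_1$.

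*Implementing $g^\circ$.* The algorithm has three branches. In every round not otherwise specified, it draws an action from $q_0$.

1. With probability $1-2/T$, draw the lengths from $\mathbb Q$. If $S<T$, run the simulation, pick one of its $S$ rounds uniformly, and repeat that round's action until the end.
2. With probability $1/T$, draw the lengths from $\mathbb Q(\cdot\mid S\ge T)$, make a dry run, and pick $I\subseteq[L]$ uniformly. If $S_I<T$, play $a_t$ for $G_t$ rounds for each $t\in I$, and let $Z$ be $\prod_{t\in I}\psi_{G_t}(y_t)$ times the product of these $S_I$ bits. Otherwise, let $Z=0$. In round $T$, play
$$m_0+\kappa Z(\bar\phi-m_0),\qquad\kappa=T(T-2)\,2^L\,\mathbb Q(S\ge T).$$
3. With probability $1/T$, draw the first action from $q_0$. If its bit equals one, repeat it in round two.

Branch 2 is feasible by (2), since $2\kappa\le2T^2\epsilon\le1/(2d)$.

Branch 1 supplies the terms of (4) with $S<T$, and branch 2 supplies those with $S\ge T$. The first $T-1$ actions of branch 2 do not depend on $\theta$. In branch 3, the second action has mean feature $m_0+\Sigma_0\theta$, where $\Sigma_0$ is the feature covariance under $q_0$. Therefore
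$$Tg_3(\theta)=(T-2)\,g^\circ(\theta)+\frac1T\Sigma_0\theta+\text{constant}.$$

The Jacobian of this map is symmetric and annihilates $\mathbf e_1$. To check that it is positive semidefinite, we may thus assume $\langle v,m_0\rangle=0$. Then $v^\top\Sigma_0v=v^\top M_{q_0}v$. By (2), (5), and $\nabla g_2\succeq0$,
$$T\,v^\top\nabla g_3\,v\ge\Big(\frac1{2dT}-T\epsilon\Big)\|v\|_\infty^2\ge0.$$
So $g_3$ is the gradient of a convex function on $\Theta$.

Finally, the allocation of branch 1 is within $2\mathbb Q(S\ge T)\le1/T$ of $g_2$. The other branches have total probability $2/T$ and change the allocation by at most $4/T$. ∎

## Appendix B. Missing Proofs in Section 5

### Proof of Theorem 2(a)

Write $\lambda=2\mu$ and $[x,a]=\frac1k\sum_jx_ja_j$. For a bid $y\in[-1,1]^k$, let
$$g(y,\lambda)=\frac1T\,\mathbb E\sum_t\lambda(a_t)\,a_t.$$
Type $x$ bidding $y$ has expected utility $\frac T4[x,g(y,\lambda)]$ plus a term that does not depend on $x$. In every environment where the mechanism is truthful, $g(\cdot,\lambda)$ is therefore a bounded subgradient of a convex function.

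**Step 1: An identity for all environments.** Define
$$\mathcal I_\lambda(y,z)=\int_0^1\big[z-y,\ g(y+s(z-y),\lambda)\big]\,ds.$$
On $\mathcal E_\gamma$, this is the increment of that convex function from $y$ to $z$. Hence
$$\mathcal I_\lambda(0,x')=\mathcal I_\lambda(0,x)+\mathcal I_\lambda(x,x').\tag{6}$$
There are finitely many transcripts of pages and clicks. The probability of each is a bounded measurable function of the bid times a polynomial in $\lambda$. Both sides of (6) are thus polynomials in $\lambda$. They agree on an open set, so (6) holds in every environment.

**Step 2: Doubling a threshold.** For $x\in\{\pm1\}^k$, define
$$\lambda_{x,\tau}(a)=\mathbf 1\{|[x,a]|\le\tau\},\qquad F(\tau)=\mathbb E_x\,\mathcal I_{\lambda_{x,\tau}}(0,x),$$
where $x$ is uniform. Then $F(\tau)\le\tau$, and $\lambda_{x,\tau}$ is the baseline whenever $\tau\ge1$.

Put $\tau_0=\sqrt{20\log(kT)/k}$. We may assume $\tau_0<1$, since otherwise the bound is trivial. We show that, for $\tau_0\le\tau<1$,
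$$F(2\tau)\le F(\tau)+\frac{5\tau_0^2}{2\tau}+\frac8k.\tag{7}$$

Let $c=\tau_0^2/(2\tau^2)\le1/2$. Obtain $x'$ by flipping each coordinate of $x$ independently with probability $c$. The pair $(x,x')$ is exchangeable. For a page $a$, write $\beta=[x,a]$ and $\beta'=[x',a]$. Call $a$

- *$x$-typical* if $|\beta'-(1-2c)\beta|\le c\tau$;
- *$x'$-typical* if $|\beta-(1-2c)\beta'|\le c\tau$.

Given $x$ and $a$, the quantity $\frac k2(\beta'-(1-2c)\beta)$ is a sum of independent centered terms, each bounded by $1$, with total variance at most $ck$. Bernstein's inequality gives
$$\mathbb P(a\text{ is not }x\text{-typical}\mid x)\le2e^{-ck\tau^2/10}=\frac2{kT}.\tag{8}$$
The same bound holds with $x$ and $x'$ exchanged.

Define $\lambda^*(a)=1$ if $a$ is $x$-typical with $|\beta|\le\tau$, or $x'$-typical with $|\beta'|\le2\tau$. Set $\lambda^*(a)=0$ otherwise.

If a page is typical in both senses, adding and subtracting the two conditions gives $|\beta+\beta'|\le\tau$ and $|\beta-\beta'|\le\tau$. Both $|\beta|$ and $|\beta'|$ are then at most $\tau$. It follows that $\lambda^*$ agrees with $\lambda_{x,\tau}$ on all $x$-typical pages, and with $\lambda_{x',2\tau}$ on all $x'$-typical pages.

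Run the mechanism with bid $sx$ in environment $\lambda_{x,\tau}$. Given $x$, this run is independent of $x'$. By (8), all its pages are $x$-typical with probability at least $1-2/k$. On that event, the run in $\lambda^*$ with the same coins and click randomness is identical. Since $|\lambda(a)[x,a]|\le1$ in both environments,
$$\big|\mathbb E\,\mathcal I_{\lambda^*}(0,x)-F(\tau)\big|\le\frac4k.$$
The same argument for bids $sx'$ gives $\big|\mathbb E\,\mathcal I_{\lambda^*}(0,x')-F(2\tau)\big|\le4/k$.

Every page with $\lambda^*(a)=1$ has $|\beta'-\beta|\le5c\tau$, so $\mathcal I_{\lambda^*}(x,x')\le5c\tau$. Taking expectations in (6) with $\lambda=\lambda^*$ proves (7).

**Step 3: Returning to the baseline.** Apply (7) at $\tau=\tau_0,2\tau_0,4\tau_0,\dots$ until the threshold reaches $1$. This takes at most $2/\tau_0$ steps. Since $k\tau_0^2\ge16$,
$$F(1)\le\tau_0+5\tau_0+\frac{16}{k\tau_0}\le7\tau_0.$$
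At the baseline $\lambda\equiv1$, truthfulness makes $s\mapsto\mathbb E_x[x,g(sx,1)]$ nondecreasing. This function vanishes at $s=0$ and has integral $F(1)$ over $[0,1]$. Its value at $s=1/2$ is therefore at most $14\tau_0$. We conclude that
$$W\le\frac T4+\frac T8\,\mathbb E_x[x,g(x/2,1)]\le\frac T4+\frac74T\tau_0\le\frac T4+8T\sqrt{\frac{\log(kT)}k}.\qquad∎$$

### Proof of Theorem 2(b)

Split the slots into $r=\lfloor\frac16\log_2T\rfloor$ blocks, each of size at least $k/(2r)$. Keep only the $2^r\le T^{1/6}$ full pages that are constant on every block, and give them linearly independent features. Every environment is now linear. The mechanism of Theorem 1 is therefore truthful in all environments, with regret $O(T^{3/4}\log^{3/2}T)$ against the best retained page.

At the baseline, for type $x/2$ with $x\in\{\pm1\}^k$, that page earns
$$\frac14+\frac1{8k}\sum_{\text{blocks }B}\Big|\sum_{j\in B}x_j\Big|$$
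per round. By Khintchine's inequality, the average over $x$ is at least $\frac14+\frac1{16}\sqrt{r/k}$. Since $k\le T^{1/3}$, the regret is $o(T\sqrt{r/k})$, which proves the claim. ∎
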